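\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}

\title{Underestimating a Density with Contaminated Data:\\
One-Sided Minimax Rates and Saturation at Smoothness Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $X_1,\dots,X_n$ are drawn from $(1-\epsilon)P_f+\epsilon G$, where $f$ is a $\beta$-H\"older density on $\mathbb R^d$ and $G$ is arbitrary. Such contamination only adds mass. We ask whether it can still force an estimator that is accurate on clean data to \emph{underestimate} $(1-\epsilon)f(x_0)$. For $\beta\le2$, contamination costs nothing in this direction. For $\beta>2$, the minimax root mean squared error is of order
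$$
\big[n^{-\frac{\beta}{2\beta+d}}\big]\vee\big[n^{-\frac{2}{4+d}}\,\epsilon^{\frac{d(\beta-2)}{(4+d)(\beta+d)}}\big].
$$
At a fixed $\epsilon$, smoothness beyond two is therefore useless. It follows that the classical rate barrier for nonnegative kernels applies to every estimator that is monotone in the sample. We also find the exact asymptotic constant for upper confidence bounds, and attain it with the Epanechnikov kernel for every $\beta>2$.

Finally, we characterize, up to a logarithm, all attainable pairs of over- and underestimation risks when $\epsilon$ and $\beta$ are both unknown. Polynomial rates, which are known to be impossible for the two-sided error, are possible for underestimation. Among estimators that adapt on clean data, the optimal exponent jumps at $\epsilon=n^{-(2+d)/(4+d)}$.
\end{abstract}

\section{Introduction}

Estimating a density at a point is a basic problem of nonparametric statistics \cite{tsybakov}. We study it in Huber's contamination model \cite{huber},
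\begin{equation}\label{eq:model}
X_1,\dots,X_n\sim(1-\epsilon)P_f+\epsilon G,
\end{equation}
where $P_f$ has a $\beta$-H\"older density $f$ on $\mathbb R^d$ and $G$ is any distribution. Liu and Gao \cite{liugao} proved that the minimax root mean squared error for $f(x_0)$ is of order
\begin{equation}\label{eq:LG}
\big[n^{-\frac{\beta}{2\beta+d}}\big]\vee\big[\epsilon^{\frac{\beta}{\beta+d}}\big].
\end{equation}
The second term has a simple cause. Outliers can form a smooth bump at $x_0$, and an estimator that trusts the data then reports too large a value. Can outliers also make it report too small a value? Since they only add mass, one might expect that they cannot.

The direction of the error matters in both of the usual interpretations of (\ref{eq:model}). If the data are a contaminated reference sample, underestimation makes an ordinary point look anomalous. In multiple testing, $\theta=(1-\epsilon)f(x_0)$ is the numerator of the local false discovery rate \cite{efron}. Overestimating it loses power, while underestimating it produces false discoveries. We take $\theta$ as the main target. This sets aside the dilution by the factor $1-\epsilon$, which only adds a term $\epsilon$ to the rate for $f(x_0)$.

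The answer changes at $\beta=2$. We measure an estimator by the larger of its error on clean data and its underestimation error under contamination. For $\beta\le2$, the classical rate is attainable for every $\epsilon\le1/2$. For $\beta>2$, the minimax rate is
\begin{equation}\label{eq:new}
\big[n^{-\frac{\beta}{2\beta+d}}\big]\vee\big[n^{-\frac{2}{4+d}}\,\epsilon^{\frac{d(\beta-2)}{(4+d)(\beta+d)}}\big].
\end{equation}
The harmful outliers avoid $x_0$. They fill in the shoulders of a peak of $f$, until the part of the peak left exposed is too narrow to detect. Unlike (\ref{eq:LG}), the rate (\ref{eq:new}) tends to zero at a fixed $\epsilon$, but only as fast as the rate for smoothness two.

This result explains a familiar feature of kernel smoothing. Nonnegative kernels cannot use more than two derivatives, and the Epanechnikov kernel is the best of them \cite{epan}. Both facts are often regarded as artifacts of restricting the kernel \cite[Section 1.2.4]{tsybakov}. We show that both hold among \emph{all} procedures that are protected against underestimation: the rate saturates at smoothness two, and an upper confidence bound based on the Epanechnikov kernel has the optimal constant for every $\beta>2$.

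We also study adaptation. When $\epsilon$ and $\beta$ are both unknown, no two-sided rate of the form $n^{-r_1(\beta)}\vee\epsilon^{r_2(\beta)}$ is attainable \cite{liugao}. We show that a single estimator can nevertheless adapt to $\beta$ on clean data and have a polynomially small underestimation error under any contamination. This follows from a description of all attainable pairs of one-sided risks.

Work on (\ref{eq:model}) has concentrated on symmetric losses. Global losses are treated in \cite{cgr,uppal,zhangren}, and \cite{zhangren} extends the impossibility of adaptation to $L_p$ losses. The closest one-sided result is that of Armstrong \cite{armstrong}, who tests a sign restriction at a point for $\beta\le1$ and bounds the null proportion when the null density is uniform. Nonnegative kernels are a standard tool for testing such restrictions \cite{chetverikov}. For Gaussian observations, one-sided inference on a linear functional is governed by the ordered modulus of continuity between two convex classes \cite{cailow04,ak}, and estimators for pairs of classes can be combined to obtain adaptation \cite{cailow05,jn}. We use these ideas, together with the constrained risk inequality of \cite{brownlow}. Our contribution is to determine how the two directions differ in Huber's model. To our knowledge, the rate (\ref{eq:new}), its exact constant and its consequences for adaptation are new.

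Section \ref{sec:minimax} gives the minimax rates and Section \ref{sec:adapt} the theory of adaptation. Confidence bounds are studied in Section \ref{sec:ci}. Section \ref{sec:disc} relates the results to structured contamination, and Section \ref{sec:proofs} contains the proofs.

We use the following notation. The maximum and minimum of $a,b$ are $a\vee b$ and $a\wedge b$, and $a_\pm=(\pm a)\vee0$. The subscripts in $\epsilon_\pm$, $\beta_\pm$ and $\pi_\pm$ are only labels. The ball of radius $r$ about the origin is $\mathbb B(r)$, and $v_d$ is the volume of $\mathbb B(1)$. The standard normal distribution function is $\Phi$, and $z_\gamma=\Phi^{-1}(\gamma)$. We fix the dimension $d$, a radius $L>0$ and a largest smoothness $B>2$. Estimators may use these three numbers. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on them.

\section{One-Sided Minimax Rates}\label{sec:minimax}

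\subsection{Results and Implications}

We take $x_0=0$. For $\beta\in(0,B]$, let $\ell$ be the largest integer strictly below $\beta$, and set
$$
[\phi]_\beta=\sup_{x\ne y}\frac{\|D^\ell\phi(x)-D^\ell\phi(y)\|}{|x-y|^{\beta-\ell}},
$$
where $\|\cdot\|$ is the operator norm. Let $\mathcal P(\beta,L)$ be the set of densities with $[f]_\beta\le L$. For $\epsilon\in[0,1/2]$, the model is
$$
\M(\epsilon,\beta)=\big\{(\eta,f,G):\ 0\le\eta\le\epsilon,\ f\in\mathcal P(\beta,L),\ G\text{ a distribution on }\mathbb R^d\big\}.
$$
Under $(\eta,f,G)$, the observations are i.i.d.\ from $(1-\eta)P_f+\eta G$, and the target is $\theta=(1-\eta)f(0)$. The overestimation and underestimation risks of an estimator $T$ are
$$
R^+(T;\epsilon,\beta)=\sup_{\M(\epsilon,\beta)}\big(\E(T-\theta)_+^2\big)^{1/2},\qquad
R^-(T;\epsilon,\beta)=\sup_{\M(\epsilon,\beta)}\big(\E(\theta-T)_+^2\big)^{1/2}.
$$
Either risk alone can be made zero by a constant estimator. We therefore control both, at two possibly different contamination proportions:
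$$
\mathcal R(\epsilon_+,\epsilon_-,\beta)=\inf_T\ R^+(T;\epsilon_+,\beta)\vee R^-(T;\epsilon_-,\beta).
$$
For a real number $\nu\ge1$, define
\begin{equation}\label{eq:omega}
\omega_\nu(\epsilon_+,\epsilon_-,\beta)=\nu^{-\frac{\beta}{2\beta+d}}\vee\epsilon_+^{\frac{\beta}{\beta+d}}\vee\Big(\frac{\kappa^d}{\nu^2}\Big)^{\frac1{4+d}}\vee\big(\kappa^d\epsilon_+^2\big)^{\frac1{2+d}},
\qquad
\kappa=\begin{cases}0,&\beta\le2,\\ \epsilon_-^{\frac{\beta-2}{\beta+d}},&\beta>2.\end{cases}
\end{equation}

\begin{thm}\label{thm:rate}
For all $n\ge1$, $\beta\in(0,B]$ and $\epsilon_+,\epsilon_-\in[0,1/2]$,
$$\mathcal R(\epsilon_+,\epsilon_-,\beta)\asymp\omega_n(\epsilon_+,\epsilon_-,\beta).$$
If the target $\theta$ is replaced by $f(0)$, the rate is $\omega_n(\epsilon_+,\epsilon_-,\beta)\vee\epsilon_-$.
\end{thm}

The first two terms of (\ref{eq:omega}) form the rate (\ref{eq:LG}), and they dominate when $\epsilon_+\ge\epsilon_-$. The last two terms have the same form, but for a class of smoothness two and radius $\kappa$. The number $\kappa$ is the amount of curvature of $f$ that a mass $\epsilon_-$ of outliers can conceal.

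The question in the introduction is the case $\epsilon_+=0$, $\epsilon_-=\epsilon$. For $\beta\le2$, the rate does not depend on $\epsilon$. For $\beta>2$, it is (\ref{eq:new}), whose second term dominates exactly when
\begin{equation}\label{eq:rho}
\rho=n\,\epsilon^{\frac{2\beta+d}{\beta+d}}
\end{equation}
exceeds one. The same threshold governs (\ref{eq:LG}). Contamination thus starts to matter in both directions at once, and its effect then grows at two different speeds.

The case of a constant $\epsilon$ has a consequence for clean data. Let $S$ be a nonnegative measurable function of a finite multiset of points. Call $S$ \emph{monotone} if adding a point never decreases it. On a sample of size $k$, the corresponding density estimator is $S/k$. Nonnegative kernel estimators and nearest neighbour estimators have this form, as do their maxima, minima and medians over tuning parameters.

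\begin{cor}\label{cor:mono}
Let $\beta\in(2,B]$ and $n\ge C$. Every monotone $S$, which may depend on $n$, satisfies
$$
\max_{n/2\le k\le n}\ \sup_{f\in\mathcal P(\beta,L)}\E_f\Big(\frac{S(X_1,\dots,X_k)}{k}-f(0)\Big)^2\gtrsim n^{-\frac4{4+d}}.
$$
\end{cor}

Nonnegativity of an estimator does not limit its rate, since one may take the positive part of a higher order kernel estimator. Monotonicity does limit it, whether or not the estimator is linear.

\subsection{Upper Bounds}\label{sec:upper}

Let $K(x)\propto(1-|x|^2)_+$ be the Epanechnikov density, and write $K_w(x)=w^{-d}K(x/w)$. For $0<r\le1$, let $J_r$ be the unique function that vanishes outside $\mathbb B(1)$, is a polynomial of degree at most $B$ on $\mathbb B(1)$, and satisfies
\begin{equation}\label{eq:J}
\int J_r\,q=\int K_r\,q-q(0)\quad\text{for all polynomials $q$ of degree at most $B$}.
\end{equation}
For $0<w\le H\le1$, define
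$$
W_{w,H}(x)=K_w(x)-H^{-d}J_{w/H}(x/H),\qquad T_{w,H}=\frac1n\sum_{i=1}^nW_{w,H}(X_i).
$$
This is a kernel estimator whose bias is corrected at a pilot bandwidth $H$, a standard construction \cite{ccf}. Its use here is that the negative part of $W_{w,H}$ has depth at most of order $w^2H^{-d-2}$. A wide pilot therefore limits how far one outlier can lower the estimate.

Given $\nu,\epsilon_+,\epsilon_-$ and $\beta$, let $h=\nu^{-\frac1{2\beta+d}}\vee\epsilon_+^{\frac1{\beta+d}}$. If $\beta>2$ and $\epsilon_->h^{\beta+d}$, set
\begin{equation}\label{eq:band}
w=(\nu\kappa^2)^{-\frac1{4+d}}\vee(\epsilon_+/\kappa)^{\frac1{2+d}},\qquad H=\epsilon_-^{\frac1{\beta+d}}.
\end{equation}
Otherwise set $w=H=h$. Finally, let $H'=H$ if $\beta>2$, and $H'=1$ if $\beta\le2$.

\begin{thm}\label{thm:upper}
With these bandwidths and $\nu=n$, the estimator $T=T_{w,H'}$ satisfies
$$R^+(T;\epsilon_+,\beta)\vee R^-(T;\epsilon_-,\beta)\lesssim\omega_n(\epsilon_+,\epsilon_-,\beta).$$
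\end{thm}

Liu and Gao \cite{liugao} observed that smooth contamination calls for a smaller bandwidth than usual, and arbitrary contamination for a larger one. In (\ref{eq:band}) both are needed at once, since $w<h<H$.

\subsection{Lower Bounds}

All our lower bounds on rates in Huber's model follow from one inequality. It allows the two risks to be evaluated at different smoothness indices.

\begin{thm}\label{thm:lower}
For every estimator $T$, all $\epsilon_\pm\in[0,1/2]$, all $\beta_\pm\in(0,B]$ and every $\nu\ge1$,
$$
R^-(T;\epsilon_-,\beta_-)+e^{\frac n{2\nu}}R^+(T;\epsilon_+,\beta_+)\gtrsim\omega_\nu(\epsilon_+,\epsilon_-,\beta_+\wedge\beta_-).
$$
\end{thm}

We describe the construction for $\epsilon_+=0$ and $\beta_\pm=\beta>2$. Start from a density $f_0$ that is flat near the origin, and add the parabolic cap
$$\psi(x)\propto H^{\beta-2}(w^2-|x|^2)\,\chi(x/H),$$
where $\chi$ is a smooth cutoff. The cap is smooth at the large scale $H$, but it is positive only at the small scale $w$. Its negative part has mass at most of order $H^{\beta+d}=\epsilon_-$, so the contamination can cancel it. Up to normalization, the data then have density $f_0+\psi_+$. The remaining bump $\psi_+$ is much narrower than a $\beta$-smooth bump of the same height could be, and so it is harder to detect.

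\section{Adaptation Theory}\label{sec:adapt}

\subsection{Summary of Results}

For $\beta\le2$, the underestimation risk can be kept at the classical rate, up to a logarithm, without knowing $\epsilon$ or $\beta$. For $\beta>2$, the answer depends on what else is required.
\begin{itemize}
\item If $\epsilon$ is unknown and the classical rate is required on clean data, the rate (\ref{eq:new}) is attainable at a logarithmic cost, which we determine exactly.
\item If $\epsilon$ is unknown and the rate (\ref{eq:LG}) is required for every $\epsilon$, underestimation becomes as severe as overestimation.
\item If $\beta$ is also unknown and adaptation is required on clean data, the rate drops to that of smoothness two once $\epsilon$ polynomially exceeds $n^{-(2+d)/(4+d)}$.
\end{itemize}

\subsection{Unknown Contamination Proportion}

In this subsection $\beta$ is known. For $\beta>2$ and $\rho$ as in (\ref{eq:rho}), let
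$$
\bar\omega_n(\epsilon)=n^{-\frac\beta{2\beta+d}}\vee\Big[\Big(\frac{\log(e+\rho)}n\Big)^{\frac2{4+d}}\epsilon^{\frac{d(\beta-2)}{(4+d)(\beta+d)}}\Big].
$$

\begin{thm}\label{thm:eps}
Let $\beta\in(2,B]$.
\begin{enumerate}
\item There is an estimator with $R^+(T;0,\beta)\lesssim n^{-\frac\beta{2\beta+d}}$ and $R^-(T;\epsilon,\beta)\lesssim\bar\omega_n(\epsilon)$ for all $\epsilon\le1/2$.
\item If $R^+(T;0,\beta)\le C_0n^{-\frac\beta{2\beta+d}}$, then $R^-(T;\epsilon,\beta)\ge c\,\bar\omega_n(\epsilon)$ whenever $\rho\ge\rho_0$. Here $c$ and $\rho_0$ may also depend on $\beta$ and $C_0$.
\end{enumerate}
\end{thm}

Thus $\bar\omega_n(\epsilon)$ is the amount by which outliers can lower the best estimator that is rate optimal on clean data. The next theorem shows that protection against overestimation at every $\epsilon$ is much more expensive.

\begin{thm}\label{thm:conflict}
Let $n\ge3$ and $\nu=n/\log n$.
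\begin{enumerate}
\item If $\beta\le2$, there is an estimator with $R^+(T;\epsilon,\beta)\lesssim\nu^{-\frac\beta{2\beta+d}}\vee\epsilon^{\frac\beta{\beta+d}}$ and $R^-(T;\epsilon,\beta)\lesssim\nu^{-\frac\beta{2\beta+d}}$ for all $\epsilon\le1/2$.
\item If $\beta>2$ and $R^+(T;\epsilon,\beta)\le C_0\big(n^{-\frac\beta{2\beta+d}}\vee\epsilon^{\frac\beta{\beta+d}}\big)$ for all $\epsilon\le1/2$, then $R^-(T;\epsilon,\beta)\ge c\,\epsilon^{\frac\beta{\beta+d}}$ whenever $\rho\ge\rho_0$. Here $c$ and $\rho_0$ may also depend on $\beta$ and $C_0$.
\end{enumerate}
\end{thm}

\subsection{Unknown Contamination Proportion and Smoothness}

Let $\Pi=[0,1/2]\times(0,B]$. For $\pi_\pm=(\epsilon_\pm,\beta_\pm)\in\Pi$, write $\omega_\nu(\pi_+,\pi_-)=\omega_\nu(\epsilon_+,\epsilon_-,\beta_+\wedge\beta_-)$. Up to a logarithm, Theorem \ref{thm:lower} is the only constraint on the two risk functions.

\begin{thm}\label{thm:all}
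Let $n\ge3$, and let $u,v:\Pi\to[1/n,1]$ be arbitrary functions.
\begin{enumerate}
\item If some estimator has $R^+(T;\cdot)\le u$ and $R^-(T;\cdot)\le v$ on $\Pi$, then $u(\pi_+)+v(\pi_-)\gtrsim\omega_n(\pi_+,\pi_-)$ for all $\pi_\pm\in\Pi$.
\item If $u(\pi_+)+v(\pi_-)\ge\omega_{n/\log n}(\pi_+,\pi_-)$ for all $\pi_\pm\in\Pi$, then some estimator has $R^+(T;\cdot)\lesssim u$ and $R^-(T;\cdot)\lesssim v$ on $\Pi$.
\end{enumerate}
\end{thm}

The obstruction found in \cite{liugao} is the term $\epsilon_+^{\beta/(\beta+d)}$ with $\beta=\beta_+\wedge\beta_-$ close to zero. It disappears if overestimation is controlled only on clean data.

\begin{cor}\label{cor:both}
Let $n\ge3$ and $\nu=n/\log n$.
\begin{enumerate}
\item There is one estimator such that, for all $(\epsilon,\beta)\in\Pi$, we have $R^+(T;0,\beta)\lesssim\nu^{-\frac\beta{2\beta+d}}$ and
$$
R^-(T;\epsilon,\beta)\lesssim\begin{cases}\nu^{-\frac\beta{2\beta+d}},&\text{if }\beta\le2\text{ or }\epsilon\le\nu^{-\frac{2+d}{4+d}},\\ \nu^{-\frac2{4+d}},&\text{otherwise}.\end{cases}
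$$
\item Suppose that $R^+(T_n;0,\beta)\le n^{-\frac\beta{2\beta+d}+o(1)}$ for each fixed $\beta\in(2,B]$. Then, for each such $\beta$ and each $0<a<\frac{2+d}{4+d}$,
$$R^-(T_n;n^{-a},\beta)\ge n^{-\frac2{4+d}-o(1)}.$$
\end{enumerate}
\end{cor}

For $d=1$, about $n^{2/5}$ outliers leave the underestimation rate of a suitable adaptive estimator unchanged. Any larger power of $n$ degrades the rate of every adaptive estimator to $n^{-2/5}$, however smooth the class is. A constant fraction of outliers does no further harm.

\section{Results for Upper Confidence Bounds}\label{sec:ci}

Fix $\beta\in(2,B]$, $\alpha\in(0,1/2)$ and $\gamma\in(\alpha,1)$. Let $\epsilon=\epsilon_n\to0$ with $\rho\to\infty$, so that the second term of (\ref{eq:new}) dominates. A sequence of upper bounds $U_n$ is \emph{honest} if
$$\liminf_{n\to\infty}\ \inf_{\M(\epsilon,\beta)}\PP(\theta\le U_n)\ge1-\alpha.$$
As in \cite{ak}, we judge $U_n$ by the $\gamma$-quantile of its excess, here at a single uncontaminated density $f_0$.

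Call a density $f_0$ \emph{regular} if $f_0(0)>0$, $[f_0]_\beta<L$, and the seminorm $[f_0]_\beta$ computed over $x,y\in\mathbb B(r)$ tends to zero as $r\to0$. For noninteger $\beta$, every sufficiently wide Gaussian density is regular. The largest curvature that unit mass can conceal is
$$
\kappa_*=\sup\Big\{\frac{\Delta\psi(0)}{2d}:\ \psi\ge0,\ \psi(0)=0,\ \int\psi\le1,\ [\psi]_\beta\le1\Big\},
$$
where $\Delta$ is the Laplacian. This is a finite positive number that depends only on $\beta$ and $d$. Put
$$
\kappa_n=\kappa_*L^{\frac{2+d}{\beta+d}}\epsilon^{\frac{\beta-2}{\beta+d}},\qquad
\delta_n=\Big(\frac{(d+2)(d+4)}{8v_d}\cdot\frac{(z_{1-\alpha}+z_\gamma)^2f_0(0)\,\kappa_n^{d/2}}{n}\Big)^{\frac2{4+d}}.
$$

\begin{thm}\label{thm:sharp}
Let $f_0$ be regular.
\begin{enumerate}
\item For every honest $U_n$ and every $s<1$, we have $\limsup_n\PP_{f_0}(U_n\le f_0(0)+s\delta_n)<\gamma$.
\item There is an honest $U_n$, which depends on $f_0$ only through the number $f_0(0)$, such that $\liminf_n\PP_{f_0}(U_n\le f_0(0)+\delta_n)\ge\gamma$.
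\end{enumerate}
\end{thm}

The bound in part 2 controls the curvature by a histogram at the large scale, and the height by the Epanechnikov estimator at the small scale. The kernel is dictated by the problem: the exposed part $\psi_+$ of a smooth peak is asymptotically a truncated parabola, so the Epanechnikov kernel is the score function of the hardest testing problem. The lower bound holds at each regular $f_0$, including infinitely differentiable ones.

\section{Discussion}\label{sec:disc}

\subsection{Structured Contamination as a Working Assumption}

Liu and Gao \cite{liugao} also study contamination with a density $g\in\mathcal P(\beta_1,L_1)$ such that $g(0)\le m$. With a known proportion $\epsilon$, their Theorems 2.1 and 5.1 (arXiv numbering) show that the minimax root mean squared error is of order
\begin{equation}\label{eq:LGs}
n^{-\frac\beta{2\beta+d}}\vee\epsilon(1\wedge m)\vee n^{-\frac{\beta_1}{2\beta_1+d}}\epsilon^{\frac d{2\beta_1+d}}.
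\end{equation}
One may want an estimator that is accurate when this assumption holds and conservative when it fails. Let $R_s(T)$ be the largest root mean squared error for $\theta$ over the triples in $\M(\epsilon,\beta)$ whose $G$ has such a density.

\begin{thm}\label{thm:struct}
With constants that may also depend on $\beta_1$ and $L_1$,
$$
\inf_T\ R_s(T)\vee R^-(T;\epsilon,\beta)\asymp\omega_n(0,\epsilon,\beta)\vee\epsilon(1\wedge m)\vee n^{-\frac{\beta_1}{2\beta_1+d}}\epsilon^{\frac d{2\beta_1+d}}.
$$
\end{thm}

The safeguard is free for $\beta\le2$. For $\beta>2$, it adds exactly the second term of (\ref{eq:new}) to (\ref{eq:LGs}).

\subsection{Remaining Questions}

The two parts of Theorem \ref{thm:all} differ by a logarithm, and Corollary \ref{cor:both} locates the jump only on the polynomial scale. Sharper versions remain open. We also do not have a closed form for $\kappa_*$.

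\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

We begin with three lemmas.

\begin{lemma}\label{lem:bounded}
There is $M=M(d,L,B)$ such that $\int|\phi|\le1$ and $[\phi]_\beta\le L$ imply $\sup_x\|D^j\phi(x)\|\le M$ for $0\le j\le\ell$.
\end{lemma}
\begin{proof}
The Taylor polynomial $q$ of $\phi(x+\cdot)$ of degree $\ell$ satisfies $|\phi(x+y)-q(y)|\le L|y|^\beta$. Hence $\int_{\mathbb B(1)}|q|\le1+Lv_d$. All norms on polynomials of degree at most $B$ are equivalent, so the coefficients of $q$ are bounded.
\end{proof}

\begin{lemma}\label{lem:band}
Write $\omega=\omega_\nu(\epsilon_+,\epsilon_-,\beta)$. The bandwidths of Section \ref{sec:upper} satisfy $\nu^{-1/d}\le w\le H\le H'\le1$,
\begin{equation}\label{eq:balance}
\omega=w^2H^{\beta-2}=(\nu w^d)^{-1/2}\vee\epsilon_+w^{-d},
\end{equation}
and
\begin{equation}\label{eq:five}
(\nu w^d)^{-1/2}\vee w^\beta\vee w^2(H')^{\beta-2}\vee\epsilon_+w^{-d}\vee\epsilon_-w^2(H')^{-d-2}\le\omega.
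\end{equation}
\end{lemma}
\begin{proof}
The function $s(r)=(\nu r^d)^{-1/2}\vee\epsilon_+r^{-d}$ is decreasing, and $s(h)=h^\beta$ is the maximum of the first two terms of (\ref{eq:omega}). If $\kappa>0$, the solution $w'$ of $\kappa r^2=s(r)$ is given by the first formula in (\ref{eq:band}), and $s(w')$ is the maximum of the last two terms. Moreover, $w'<h$ if and only if $\kappa h^2>h^\beta$, that is, $\epsilon_->h^{\beta+d}$. This proves (\ref{eq:balance}) and $w\le h\le H\le1$. Since $\omega\le1$, we get $\nu w^d\ge1$.

For $\beta>2$, (\ref{eq:five}) follows from $w\le H$ and $\epsilon_-\le H^{\beta+d}$. For $\beta\le2$, it follows from $H'=1$ and $w^2\le w^\beta=\omega$.
\end{proof}

Let $\xi_i$ indicate that $X_i$ was drawn from $P_f$, and let $N=\sum_i(1-\xi_i)\sim\mathrm{Binomial}(n,\eta)$. A second moment calculation, and Markov's inequality for $e^N$, give
\begin{equation}\label{eq:N}
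\big(\E(N/n)^2\big)^{1/2}\le\eta+1/n,\qquad\PP(N>2n\eta+y)\le e^{-y}.
\end{equation}

\begin{lemma}\label{lem:dec}
Let $0<w\le H\le1$. Under any triple in $\M(1/2,\beta)$, we can write $T_{w,H}-\theta=Z+b+V$, where
$$
\E Z^2\le\frac C{nw^d},\qquad|b|\le C(w^\beta+w^2H^{\beta-2}),\qquad-C\frac Nn\,\frac{w^2}{H^{d+2}}\le V\le C\frac Nn\,\frac1{w^d}.
$$
Furthermore, for $1\le k\le nw^d$ and $y\ge1$,
\begin{equation}\label{eq:bern}
\PP\Big(|Z|>y\sqrt{k/(nw^d)}\Big)\le2e^{-cyk}.
\end{equation}
\end{lemma}
\begin{proof}
The right side of (\ref{eq:J}) vanishes on monomials of degree zero or one, and is at most $r^2$ in absolute value on all other monomials. Hence $\|J_r\|_\infty\le Cr^2$. So $W=W_{w,H}$ satisfies
$$-Cw^2H^{-d-2}\le W,\qquad|W|\le Cw^{-d},\qquad\int|W|\le C.$$
By (\ref{eq:J}), we also have $\int Wq=q(0)$ for every polynomial $q$ of degree at most $B$.

With $\phi=(1-\eta)f$, take
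$$
Z=\frac1n\sum_i\xi_iW(X_i)-\int W\phi,\qquad b=\int W\phi-\phi(0),\qquad V=\frac1n\sum_i(1-\xi_i)W(X_i).
$$
Taylor's formula gives $|b|\le L\int|W(x)||x|^\beta dx\le C(w^\beta+w^2H^{\beta-2})$. The bounds on $V$ follow from those on $W$. The variables $\xi_iW(X_i)$ are i.i.d.\ with mean $\int W\phi$. They are bounded by $Cw^{-d}$, and their variance is at most $M\int W^2\le Cw^{-d}$. This gives the bound on $\E Z^2$, and Bernstein's inequality gives (\ref{eq:bern}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:dec} to $T_{w,H'}$ and use (\ref{eq:N}). The term $1/n$ in (\ref{eq:N}) contributes at most $C(nw^d)^{-1}\le C(nw^d)^{-1/2}$. With $e_0=(nw^d)^{-1/2}+w^\beta+w^2(H')^{\beta-2}$, we obtain
$$
R^+(T;\epsilon_+,\beta)\lesssim e_0+\epsilon_+w^{-d},\qquad R^-(T;\epsilon_-,\beta)\lesssim e_0+\epsilon_-w^2(H')^{-d-2}.
$$
The result follows from (\ref{eq:five}).
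\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower}, Theorem \ref{thm:rate} and Corollary \ref{cor:mono}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that a triple in $\M(\epsilon_+,\beta_+)$ has data density $p_0$ and target $\theta_0$, and that a triple in $\M(\epsilon_-,\beta_-)$ has data density $p_1$ and target $\theta_1$. Suppose also that $\int p_1^2/p_0\le1+1/\nu$. Take expectations under $p_1$ in
$$\theta_1-\theta_0\le(\theta_1-T)_++(T-\theta_0)_+,$$
and change measure to $p_0$ in the last term. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cri}
\theta_1-\theta_0\le R^-(T;\epsilon_-,\beta_-)+e^{\frac n{2\nu}}R^+(T;\epsilon_+,\beta_+).
\end{equation}
This is a one-sided form of the inequality of \cite{brownlow}. Let $\beta=\beta_+\wedge\beta_-$, and take $\omega,w,H$ from Lemma \ref{lem:band}. It remains to find two such triples with $\theta_1-\theta_0\gtrsim\omega$.

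Choose a smooth, compactly supported density $f_0$ that equals a constant $a_0\in(0,1/(8v_d)]$ on $\mathbb B(1)$ and has $[f_0]_{\beta'}\le L/4$ for all $\beta'\le B$. A wide dilation of a smooth bump that is flat near the origin will do. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $\mathbb B(1)$, with $\chi(0)=1$. For a small constant $c_0$, put
$$
\psi(x)=c_0\,\omega\Big(1-\frac{|x|^2}{w^2}\Big)\chi\Big(\frac xH\Big)=c_0H^\beta\Big(\frac{w^2}{H^2}-\frac{|x|^2}{H^2}\Big)\chi\Big(\frac xH\Big).
$$
The second form shows that $[\psi]_\beta\vee\|\psi\|_\infty\le Cc_0$. We also have
\begin{equation}\label{eq:psi}
\int\psi_+\le c_0v_d\,\omega w^d,\qquad\int\psi_+^2\le c_0^2v_d\,\omega^2w^d,\qquad\int\psi_-\le c_0v_d\,\epsilon_-.
\end{equation}
For the last bound, either $w=H$ and $\psi_-=0$, or $H^{\beta+d}=\epsilon_-$ and $\psi_-\le c_0H^\beta$ on $\mathbb B(H)$.

Set $(\phi_0,\phi_1)=(f_0,f_0+\psi)$ if $\beta=\beta_-$, and $(\phi_0,\phi_1)=(f_0-\psi,f_0)$ otherwise. Let $A_0=\int\phi_0$ and $A_1=\int(\phi_0\vee\phi_1)$. For small $c_0$, the following properties hold.
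\begin{itemize}
\item Both $\phi_0$ and $\phi_1$ are nonnegative, and they lie in $[a_0/2,2a_0]$ on $\mathbb B(1)$.
\item The numbers $A_0$, $A_1$ and $\int\phi_1$ lie in $[1/2,2]$.
\item We have $[\phi_0]_{\beta_+}\vee[\phi_1]_{\beta_-}\le L/2$. Hence the normalized versions of $\phi_0$ and $\phi_1$ belong to $\mathcal P(\beta_+,L)$ and $\mathcal P(\beta_-,L)$, respectively.
\end{itemize}
Now consider the density
$$p_1=\frac{\phi_0\vee\phi_1}{A_1}=\frac{\phi_1+\psi_-}{A_1}=\frac{\phi_0+\psi_+}{A_1}.$$
By (\ref{eq:psi}), $\psi_-/A_1$ has mass at most $\epsilon_-$. So $p_1$ arises from a triple in $\M(\epsilon_-,\beta_-)$ with $\theta_1=\phi_1(0)/A_1$. By (\ref{eq:balance}), there are two cases.

If $\omega=\epsilon_+w^{-d}$, then $\psi_+/A_1$ has mass at most $\epsilon_+$. So $p_0=p_1$ also arises from a triple in $\M(\epsilon_+,\beta_+)$, with $\theta_0=\phi_0(0)/A_1$. Thus $\theta_1-\theta_0\ge c_0\omega/2$.

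If $\omega=(\nu w^d)^{-1/2}$, take the uncontaminated density $p_0=\phi_0/A_0$, with $\theta_0=\phi_0(0)/A_0\le4a_0$. Since $p_1/p_0=(A_0/A_1)(1+\psi_+/\phi_0)$ and $A_0\le A_1$,
$$
\int\frac{p_1^2}{p_0}-1=\mathrm{Var}_{p_0}\Big(\frac{p_1}{p_0}\Big)\le\int\frac{\psi_+^2}{A_0\phi_0}\le\frac{4c_0^2v_d}{a_0\nu}\le\frac1\nu.
$$
Since $A_1=A_0+\int\psi_+$,
$$
\theta_1-\theta_0=\frac{c_0\omega-\theta_0\int\psi_+}{A_1}\ge\frac{c_0\omega(1-4a_0v_d)}2\ge\frac{c_0\omega}4.
$$
In both cases, (\ref{eq:cri}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The statement for $\theta$ follows from Theorem \ref{thm:upper} and from Theorem \ref{thm:lower} with $\nu=n$. Let $\mathcal R_f$ be the corresponding minimax risk for $f(0)$. Since $0\le f(0)-\theta\le M\eta$,
$$\mathcal R-M\epsilon_+\le\mathcal R_f\le\mathcal R+M\epsilon_-.$$
It therefore suffices to show that $\mathcal R_f\gtrsim\epsilon_+\vee\epsilon_-$.

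Let $f_0$ be as above, and let $f_1$ be a translate of $f_0$ with $f_1(0)=0$. The density $(1-\epsilon_-)f_0+\epsilon_-f_1$ is a contamination of $f_0$, with target $a_0$. It also belongs to $\mathcal P(\beta,L)$, and as a clean density its target is $(1-\epsilon_-)a_0$. The argument for (\ref{eq:cri}), with $p_0=p_1$, gives $2\mathcal R_f\ge a_0\epsilon_-$. Likewise, $(1-\epsilon_+)f_1+\epsilon_+f_0$ has target $0$ as a contamination of $f_1$, and target $a_0\epsilon_+$ as a clean density. Hence $2\mathcal R_f\ge a_0\epsilon_+$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
Let $r^2$ denote the left side of the claim, and let $T=S(X_1,\dots,X_n)/n$. Then $R^+(T;0,\beta)\le r$. Under a triple in $\M(1/4,\beta)$, let $k=n-N$, and let $S'$ be the value of $S$ at the $k$ clean points. By monotonicity,
$$\theta-T\le\Big(1-\eta-\frac kn\Big)f(0)+\frac kn\Big(f(0)-\frac{S'}k\Big)\quad\text{on }\{k\ge n/2\}.$$
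Given the labels, the clean points are i.i.d.\ from $f$. Hoeffding's inequality gives $\PP(k<n/2)\le e^{-n/8}$, and $\theta-T\le M$ always. Thus $R^-(T;1/4,\beta)\le r+Cn^{-1/2}$. By Theorem \ref{thm:rate}, $r+Cn^{-1/2}\gtrsim n^{-2/(4+d)}$. The claim follows because $2/(4+d)<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eps}}

Write $r_n=n^{-\beta/(2\beta+d)}$. For each $j\ge0$ such that $H_j=2^jn^{-1/(2\beta+d)}\le1$, define $w_j$ and $e_j$ by
$$e_j=w_j^2H_j^{\beta-2}=\sqrt{\frac{j+1}{nw_j^d}},\qquad\text{so that}\qquad e_j=\Big(\frac{(j+1)^2H_j^{d(\beta-2)}}{n^2}\Big)^{\frac1{4+d}}.$$
Since $nH_j^{2\beta+d}\ge j+1$, we have $w_j\le H_j$ and $e_j\le H_j^\beta=2^{j\beta}r_n\le1$. For a large constant $C_1$, let
$$T=\max_j\big(T_{w_j,H_j}-C_1e_j\big).$$

On clean data, Lemma \ref{lem:dec} gives $T_{w_j,H_j}-\theta\le Z_j+Ce_j$. Integrating (\ref{eq:bern}) with $k=j+1$, we get
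$$
\E(T-\theta)_+^2\le\sum_j\E\big(Z_j-(C_1-C)e_j\big)_+^2\lesssim\sum_j4^{j\beta}r_n^2\,e^{-c(C_1-C)(j+1)}\lesssim r_n^2.
$$

Given $\epsilon$, take the largest $j$ with $H_j\le H_0\vee\epsilon^{1/(\beta+d)}$. Then $\epsilon\le(2H_j)^{\beta+d}$. Since $T\ge T_{w_j,H_j}-C_1e_j$, Lemma \ref{lem:dec} and (\ref{eq:N}) give $R^-(T;\epsilon,\beta)\lesssim e_j$. If $j=0$, then $e_j=r_n$. If $j\ge1$, then $H_j\le\epsilon^{1/(\beta+d)}$ and $2^{j(2\beta+d)}\le\rho$. In both cases $e_j\lesssim\bar\omega_n(\epsilon)$, which proves part 1.

For part 2, let $\zeta=\frac{d(\beta-2)}{(4+d)(2\beta+d)}\in(0,1)$. The second term of (\ref{eq:new}) equals $r_n\rho^\zeta$. For $\rho>1$, apply Theorem \ref{thm:lower} with $\nu=n/(\zeta\log\rho)$, which is at least one because $\rho\le n$. This gives
$$R^-(T;\epsilon,\beta)\ge r_n\Big(c\rho^\zeta(\zeta\log\rho)^{\frac2{4+d}}-C_0\rho^{\zeta/2}\Big).$$
For large $\rho$, the right side is at least a constant multiple of $\bar\omega_n(\epsilon)$. \qed

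\subsection{Proofs of Theorem \ref{thm:all}, Theorem \ref{thm:conflict} and Corollary \ref{cor:both}}

Throughout this subsection, $\nu=n/\log n$ unless another value is specified.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Part 1 is Theorem \ref{thm:lower} with $\nu=n$. For part 2, we combine pairwise estimators by a max--min rule, following the idea of \cite{jn}.

For each pair $\pi_\pm$, take the bandwidths $(w,H')$ of Section \ref{sec:upper} with $\beta=\beta_+\wedge\beta_-$, and round both up to powers of two. Call the resulting estimator $T(\pi_+,\pi_-)$. After rounding, (\ref{eq:five}) still holds up to a constant. It also holds with $\beta_+$ or $\beta_-$ in place of $\beta$ on the left side, because the bandwidths are at most one. There are at most $(1+\log_2n)^2$ distinct estimators.

Use (\ref{eq:bern}) with $k=\log n$, together with (\ref{eq:N}). With probability at least $1-Cn^{-2}$, we have $N/n\le2\eta+2/\nu$, and $|Z|\le C(\nu w^d)^{-1/2}$ for all these estimators. On this event, Lemma \ref{lem:dec} gives a constant $C_1$ such that
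\begin{align*}
T(\pi_+,\pi_-)&\le\theta+C_1\omega_\nu(\pi_+,\pi_-)\quad\text{for all }\pi_-,\text{ if the truth is in }\M(\pi_+),\\
T(\pi_+,\pi_-)&\ge\theta-C_1\omega_\nu(\pi_+,\pi_-)\quad\text{for all }\pi_+,\text{ if the truth is in }\M(\pi_-).
\end{align*}
Define
$$
\widetilde T=\sup_{\pi_-}\ \inf_{\pi_+}\ \big\{T(\pi_+,\pi_-)+C_1\omega_\nu(\pi_+,\pi_-)-2C_1v(\pi_-)\big\}.
$$
This is a Lipschitz function of finitely many statistics, so it is measurable. If the truth is in $\M(\pi_-)$, then $\widetilde T\ge\theta-2C_1v(\pi_-)$ on the event. If the truth is in $\M(\pi_+)$, then on the event
$$\widetilde T\le\theta+2C_1\sup_{\pi_-}\big\{\omega_\nu(\pi_+,\pi_-)-v(\pi_-)\big\}\le\theta+2C_1u(\pi_+).$$
Let $T$ be the projection of $\widetilde T$ onto $[0,M]$. Projection increases neither one-sided error, and the exceptional event contributes at most $C/n$ to each risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conflict}]
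For part 1, apply Theorem \ref{thm:all} with $u$ and $v$ equal to the stated rates at the given $\beta$, and equal to one at all other smoothness indices.

For part 2, apply Theorem \ref{thm:lower} with $\nu=n$, $\epsilon_-=\epsilon$ and $\epsilon_+=t\epsilon$, where $0<t<1$. The last term of (\ref{eq:omega}) equals $t^{2/(2+d)}\epsilon^{\beta/(\beta+d)}$. If $\rho\ge t^{-(2\beta+d)/(\beta+d)}$, the assumption gives $R^+(T;t\epsilon,\beta)\le C_0(t\epsilon)^{\beta/(\beta+d)}$. Hence
$$R^-(T;\epsilon,\beta)\ge\Big(ct^{\frac2{2+d}}-e^{1/2}C_0t^{\frac\beta{\beta+d}}\Big)\epsilon^{\frac\beta{\beta+d}}.$$
Since $\beta>2$, the bracket is positive for a small constant $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:both}]
Write $r(\beta)=\nu^{-\beta/(2\beta+d)}$. Let $u(0,\beta)=r(\beta)$, let $u(\epsilon,\beta)=1$ for $\epsilon>0$, and let $v$ be the rate claimed for $R^-$. Since $\omega_\nu\le1$, the condition of Theorem \ref{thm:all} needs checking only for $\epsilon_+=0$. Put $\beta=\beta_+\wedge\beta_-$.

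If $\beta\le2$, then $\omega_\nu=r(\beta)\le u(\pi_+)+v(\pi_-)$. The same holds if $\beta>2$ and $\epsilon_-\le\nu^{-(2+d)/(4+d)}$, because then $\epsilon_-\le\nu^{-(\beta+d)/(2\beta+d)}$. In the remaining case, $\kappa\le1$ gives $\omega_\nu\le r(2)=v(\pi_-)$. This proves part 1.

For part 2, take $\beta'\in(2,\beta]$ so close to two that $a<(\beta'+d)/(2\beta'+d)$. Then $\omega_n(0,n^{-a},\beta')$ exceeds $n^{-\beta'/(2\beta'+d)}$ by a positive power of $n$. Theorem \ref{thm:lower}, with $\nu=n$, $\beta_+=\beta'$ and $\beta_-=\beta$, gives $R^-(T_n;n^{-a},\beta)\ge n^{-\beta'/(2\beta'+d)}$ for all large $n$. Now let $\beta'\downarrow2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

In this proof, constants may depend on all the fixed quantities. The number $\kappa_*$ is finite by Lemma \ref{lem:bounded}. It is positive because a small multiple of $|x|^2$ times a smooth cutoff is feasible.

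Write $t=f_0(0)$, $\tau=z_{1-\alpha}+z_\gamma>0$ and $\delta=\delta_n$, and set
$$H=(\epsilon/L)^{\frac1{\beta+d}},\qquad w=(\delta/\kappa_n)^{1/2},\qquad\sigma^2=\frac{t\int K^2}{nw^d}.$$
The integrals $I_j=\int(1-|x|^2)_+^j\,dx$ are $I_1=2v_d/(d+2)$ and $I_2=4I_1/(d+4)$. Direct substitution gives
\begin{equation}\label{eq:rel}
\delta=\kappa_*LH^\beta\frac{w^2}{H^2},\qquad I_2\,n\delta^2w^d=\tau^2t,\qquad\tau\sigma=\frac{4\delta}{d+4},\qquad\int|x|^2K=\frac d{d+4}.
\end{equation}
Moreover, $H\to0$, $(w/H)^{4+d}\asymp1/\rho\to0$ and $nw^d\to\infty$.

\begin{lemma}\label{lem:radial}
For every $k\in(0,\kappa_*)$, there is a compactly supported $\psi\ge0$ with $\int\psi\le1$, $[\psi]_\beta<1$ and $\psi(x)=k|x|^2+o(|x|^2)$ as $x\to0$.
\end{lemma}
\begin{proof}
Take a feasible $\psi_0$ with $k_0=\Delta\psi_0(0)/(2d)>k$, and average it over the orthogonal group. The constraints are convex and invariant, so they are preserved, and now $\psi_0(x)=k_0|x|^2+o(|x|^2)$.

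Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is smooth, compactly supported, $[0,1]$-valued and equal to one near the origin. The derivatives of $\psi_0$ up to order $\ell$ are bounded by Lemma \ref{lem:bounded}. By Leibniz's rule, $D^\ell(\chi_R\psi_0)-\chi_RD^\ell\psi_0$ and its gradient are $O(1/R)$ uniformly. The $(\beta-\ell)$-H\"older constant of $\chi_R$ is $O(R^{\ell-\beta})$. Thus $[\chi_R\psi_0]_\beta\le1+o(1)$ as $R\to\infty$, and $\psi=(k/k_0)\chi_R\psi_0$ works for large $R$.
\end{proof}

\begin{proof}[Proof of part 1]
Fix $s'\in(s\vee0,1)$. Choose $k<\kappa_*$ so close to $\kappa_*$ that
$$\tau_1^2=\tau^2(s')^{2+d/2}(\kappa_*/k)^{d/2}<\tau^2,$$
and take $\psi$ from Lemma \ref{lem:radial}. Let $\chi$ be a smooth $[0,1]$-valued function, equal to one near the origin and supported in a ball on which $\psi(x)\ge k|x|^2/2$. Define
$$\Psi(x)=s'\delta\,\chi(x/H)-LH^\beta\psi(x/H).$$
This function is supported in a ball $\mathbb B(CH)$. Since $\delta=o(H^\beta)$, it satisfies $[\Psi]_\beta\le L[\psi]_\beta+o(1)$, $\|\Psi\|_\infty\to0$ and $\sup_x\|D^\ell\Psi(x)\|=O(H^{\beta-\ell})$. In particular, $f_0+\Psi\ge0$ for large $n$.

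Consider the H\"older quotient of $f_0+\Psi$ at a pair $x,y$. If both points lie in $\mathbb B(\sqrt H)$, it is at most $L[\psi]_\beta+o(1)$, by the regularity of $f_0$. If neither lies in $\mathbb B(CH)$, it is at most $[f_0]_\beta$. Otherwise $|x-y|\ge\sqrt H/2$, and it is at most $[f_0]_\beta+O(H^{(\beta-\ell)/2})$. Hence $\limsup_n[f_0+\Psi]_\beta<L$.

Let $\mu=\int\Psi_+$, and consider the density
$$p=\frac{f_0+\Psi_+}{1+\mu}=\frac{f_0+\Psi}{1+\mu}+\frac{\Psi_-}{1+\mu}.$$
The last term has mass at most $LH^{\beta+d}=\epsilon$. Normalizing the preceding term multiplies it by at most $(1-\epsilon)^{-1}\to1$. So, for large $n$, $p$ arises from a triple in $\M(\epsilon,\beta)$ with $\theta=(t+s'\delta)/(1+\mu)$.

By (\ref{eq:rel}), $\Psi_+(wy)/\delta$ converges to $(s'-k|y|^2/\kappa_*)_+$ for each $y$, and is dominated by $(1-k|y|^2/(2\kappa_*))_+$. Therefore
$$\mu=O(\delta w^d),\qquad\theta=t+s'\delta+o(\delta),\qquad n\mu^2\to0,\qquad n\int\frac{\Psi_+^2}{f_0}\to\tau_1^2.$$
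The function $p/f_0-1=(\Psi_+/f_0-\mu)/(1+\mu)$ tends to zero uniformly. Under $f_0$, it has mean zero and variance $(\tau_1^2+o(1))/n$. By Taylor expansion and Lindeberg's theorem, the log likelihood ratio of the sample converges under $f_0$ to $N(-\tau_1^2/2,\tau_1^2)$.

By honesty, the event $\{U_n<\theta\}$ has probability at most $\alpha+o(1)$ under $p$. The Neyman--Pearson lemma and Le Cam's third lemma \cite[Chapter 6]{vdv} then give
$$\limsup_n\PP_{f_0}(U_n<\theta)\le\Phi(\tau_1-z_{1-\alpha})<\gamma.$$
Since $t+s\delta<\theta$ for large $n$, part 1 follows.
\end{proof}

\begin{proof}[Proof of part 2]
Let $R=R_n\to\infty$ be powers of two with $R^{3d+2}=o(\rho)$. Divide $[-RH,RH)^d$ into $(2R^2)^d$ cubic cells of side $H/R$, and let $\PP_n$ be the empirical measure. Let $\widehat{\mathcal C}$ be the set of functions $\phi\ge0$ with $\int\phi\le1$ and $[\phi]_\beta\le L$ that satisfy
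\begin{gather}
\int K_w\phi\le\int K_w\,d\PP_n+z_{1-\alpha}\,\sigma\sqrt{1\vee(\phi(0)/t)},\label{eq:fine}\\
-\frac\epsilon R\le\PP_n(A)-\int_A\phi\le\epsilon+\frac\epsilon R\quad\text{for every union $A$ of cells}.\label{eq:coarse}
\end{gather}
Put $U_n=\sup\{\phi(0):\phi\in\widehat{\mathcal C}\}$, with $U_n=0$ if $\widehat{\mathcal C}$ is empty. Given the cell counts, $U_n$ is a monotone function of $\int K_w\,d\PP_n$, so it is measurable.

\emph{Coverage.} Take any sequence of triples in $\M(\epsilon,\beta)$, and let $\phi=(1-\eta)f$. Summing over the cells $Q$,
\begin{equation}\label{eq:cells}
\E\sum_Q\Big|\frac1n\sum_i\xi_i1_Q(X_i)-\int_Q\phi\Big|\le(2R^2)^d\sqrt{\frac{M(H/R)^d}n}=O\Big(\frac{R^{3d/2}\epsilon}{\sqrt\rho}\Big)=o\Big(\frac\epsilon R\Big).
\end{equation}
The variable $N/n$ has mean at most $\epsilon$ and standard deviation at most $\sqrt{\epsilon/n}\le\epsilon/\sqrt\rho=o(\epsilon/R)$. So $\phi$ satisfies (\ref{eq:coarse}) with probability tending to one.

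Since $K\ge0$, we have $\int K_w\,d\PP_n\ge n^{-1}\sum_i\xi_iK_w(X_i)$, and the right side has mean $\int K_w\phi$. Center it and divide by $\sigma\sqrt{1\vee(\phi(0)/t)}$. The result is a sum of independent terms, each bounded by $O((nw^d)^{-1/2})$. Its variance is at most $1+Mw/t$, because $\phi$ is $M$-Lipschitz. Every subsequential limit is thus a centered normal law with variance at most one. As $z_{1-\alpha}>0$, (\ref{eq:fine}) holds with probability at least $1-\alpha-o(1)$. Hence $U_n$ is honest.

\emph{A deterministic bound.} Let $\mathcal D_n$ be the set of $\phi$ with $[\phi]_\beta\le L$, $\phi(0)\ge t$, and
$$-\frac{2\epsilon}R\le\int_A(f_0-\phi)\le\epsilon+\frac{2\epsilon}R\quad\text{for every union $A$ of cells}.$$
We claim that, uniformly over $\phi\in\mathcal D_n$,
\begin{equation}\label{eq:claim}
\phi(0)=t+o(1),\qquad\phi(0)-t\le\int K_w(\phi-f_0)+\Big(\frac d{d+4}+o(1)\Big)\delta.
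\end{equation}
It suffices to prove this along a further subsequence of any subsequence $\phi_n\in\mathcal D_n$. Set
$$\psi_n(y)=\frac{(f_0-\phi_n)(Hy)}{LH^\beta}.$$
By the regularity of $f_0$, the seminorm of $\psi_n$ on each fixed ball is at most $1+o(1)$. If $A$ is a fixed finite union of dyadic cubes, then $HA$ is eventually a union of cells. Since $LH^{\beta+d}=\epsilon$, this gives
\begin{equation}\label{eq:dyadic}
-2/R\le\int_A\psi_n\le1+2/R.
\end{equation}

Let $q_n$ be the Taylor polynomial of $\psi_n$ at the origin, of degree $\ell$. The remainder $\psi_n-q_n$ and its derivatives up to order $\ell$ are bounded on compact sets, uniformly in $n$. By (\ref{eq:dyadic}), $\int_Qq_n$ is then bounded for each dyadic cube $Q$. Finitely many such integrals determine a polynomial of degree $\ell$, so the coefficients of $q_n$ are bounded.

By the Arzel\`a--Ascoli theorem, a subsequence of $\psi_n$ converges locally uniformly, with its derivatives up to order $\ell\ge2$, to some $\psi$ with $[\psi]_\beta\le1$. By (\ref{eq:dyadic}), $\psi\ge0$ and $\int\psi\le1$. Since $\psi_n(0)\le0$, we have $\psi(0)=0$. Thus $\Delta\psi(0)/(2d)\le\kappa_*$. A second order expansion, using that $K$ is radial and $w/H\to0$, gives
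$$
\int K_{w/H}\,\psi_n-\psi_n(0)=\frac{w^2}{H^2}\Big(\frac d{d+4}\cdot\frac{\Delta\psi(0)}{2d}+o(1)\Big).
$$
Multiplying by $LH^\beta$ and using (\ref{eq:rel}) proves the second part of (\ref{eq:claim}). The first part holds because $\phi_n(0)-t=-LH^\beta\psi_n(0)\to0$.

\emph{Excess.} Under $f_0$, the bound (\ref{eq:cells}) shows that, with probability tending to one, every $\phi\in\widehat{\mathcal C}$ with $\phi(0)\ge t$ lies in $\mathcal D_n$. Let $Z_n=(\int K_w\,d\PP_n-\int K_wf_0)/\sigma$, which converges in law to $N(0,1)$. For each such $\phi$, (\ref{eq:fine}), (\ref{eq:claim}) and (\ref{eq:rel}) give
$$
\phi(0)-t\le\sigma(Z_n+z_{1-\alpha})+\frac{d\,\delta}{d+4}+o(\delta)=\delta+\sigma\big(Z_n-z_\gamma+o(1)\big),
$$
where the $o(1)$ is deterministic. Hence $\liminf_n\PP_{f_0}(U_n\le t+\delta)\ge\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:struct}}

The structured class contains all clean distributions, so Theorem \ref{thm:rate} gives the lower bound $\omega=\omega_n(0,\epsilon,\beta)$. The other two terms follow from (\ref{eq:LGs}) by restricting to $\eta=\epsilon$. Here we use that the H\"older classes of densities in \cite{liugao} are contained in ours after a constant change of radius.

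For the upper bound, take $w$ and $H'$ from Section \ref{sec:upper} with $\nu=n$, $\epsilon_+=0$ and $\epsilon_-=\epsilon$. Put
$$\beta_2=\beta_1\wedge2,\qquad\widetilde w=w\wedge(n\epsilon^2)^{-\frac1{2\beta_2+d}},\qquad r=n^{-\frac{\beta_2}{2\beta_2+d}}\epsilon^{\frac d{2\beta_2+d}},$$
and let $T=T_{\widetilde w,H'}$. Then $n\widetilde w^d\ge1$, $(n\widetilde w^d)^{-1/2}\le\omega\vee r$ and $\epsilon\widetilde w^{\beta_2}\le r$. As in the proof of Theorem \ref{thm:upper}, $R^-(T;\epsilon,\beta)\lesssim\omega\vee r$.

On the structured class, only the term $V$ of Lemma \ref{lem:dec} needs a new bound. By Lemma \ref{lem:bounded}, $g$ is bounded, and so are its second derivatives if $\beta_1>2$. Hence $\mathrm{Var}(V)\lesssim(n\widetilde w^d)^{-1}$. Since $K$ is symmetric,
$$|\E V|\le\epsilon\int K_{\widetilde w}\,g+C\epsilon\widetilde w^2(H')^{-d-2}\lesssim\epsilon(1\wedge m)+\epsilon\widetilde w^{\beta_2}+\omega.$$
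Thus $R_s(T)\lesssim\omega\vee r\vee\epsilon(1\wedge m)$. If $\beta_1\le2$, then $r$ is the last term in the theorem. If $\beta_1>2$, then $r=(\epsilon^d/n^2)^{1/(4+d)}\le\omega$, because $\epsilon\le\kappa$ when $\beta>2$ and $n^{-2/(4+d)}\le\omega$ when $\beta\le2$. \qed

\end{document}
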